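# A SHORT CONVERGENCE PROOF FOR A SEMISMOOTH NEWTON METHOD BASED ON A CLASS OF PENALIZED NCP-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of the convergence theorem of Li and Wang for a semismooth Newton method for complementarity problems with a continuously differentiable mapping. The theorem states that accumulation points of the iterates are stationary for the merit function, that they exist under a growth condition, and that they are solutions if the Jacobian there has the $P_0$-property. If an accumulation point is an R-regular solution, the whole sequence converges to it Q-superlinearly, and Q-quadratically when the Jacobian is locally Lipschitz. We obtain the required properties of the NCP-function from the Cauchy–Schwarz inequality and Taylor's formula. One determinant expansion then handles both the stationary points and the inverses of the Newton matrices. No formula for the generalized gradient, semismoothness theorem or earlier convergence theorem is used.*

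**Keywords:** Complementarity problem, Semismooth Newton method, NCP-function, Principal minor

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP$(F)$ asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Many equilibrium models in mechanics and economics take this form [2, 3].

A standard approach uses an NCP-function, that is, a function on $\mathbb R^2$ whose zero set is

$$Z=\{(a,b)\mid \min(a,b)=0\}.$$

Li and Wang [1] studied the class

$$\phi(a,b)=a+b-\sqrt{a^2+b^2+(\tau_1-2)ab}+\tau_2a_+b_+,\qquad \tau_1\in(0,4),\quad \tau_2>0, \tag{2}$$

where $a_+=\max(a,0)$. The associated equation operator and merit function are given by

$$\Phi_i(x)=\phi(x_i,F_i(x))\quad(i=1,\dots,n),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2. \tag{3}$$

Their main result [1, Theorem 4.4] describes the convergence of Newton's method for $\Phi(x)=0$ with a line search on $\Psi$.

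This method goes back to De Luca, Facchinei and Kanzow [5], who used the Fischer–Burmeister function [4] ($\tau_1=2$, $\tau_2=0$). Kanzow and Kleinmichel [6] introduced the parameter $\tau_1$. Chen, Chen and Kanzow [7] added the penalty term in the case $\tau_1=2$ and used it to bound level sets.

The proof in [1] passes through several layers. It computes the generalized gradient of $\phi$ and derives semismoothness of $\Phi$ from [6] and composition rules. It proves nonsingularity at a solution by block elimination and extends it to a neighborhood by a perturbation lemma from [8]. Stationary points require a separate sign argument, and convergence of the whole sequence is quoted from [5]. The analyses of related methods known to us [3, 5, 6, 7, 9] use most of the same components.

In this paper we prove the theorem under its original hypotheses by means of two simplifications.

- We compute only where $\phi$ is smooth. One Cauchy–Schwarz inequality gives the growth of $\phi$, the signs of its partial derivatives and Euler's identity. That identity and Taylor's formula give the remainder estimate. The relations needed on $Z$ survive limits and convex combinations, so the generalized gradient never has to be determined.
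- The determinant of a Newton matrix is a nonnegative combination of the principal minors of $F'(x)$. This settles the assertion on stationary points. Near an R-regular solution, Euler's identity forces the weights to concentrate on minors of one sign, which bounds the inverses directly on a neighborhood. Thus one formula replaces the block elimination, the perturbation lemma and the sign argument.

The tools are classical, and our contribution is the route through them. The determinant expansion is familiar from the theory of P-matrices and complementarity problems [3, 10]. R-regularity and its description by determinants of equal sign go back to Robinson [11, 12]. The estimate of a Newton step from an inverse bound and a remainder bound is the usual one; see [8], [13, Chapter 14] and [14, Section 2.3]. The line search arguments are also standard [3, 9], and we give them in full. They include two points passed over in [1]: a lower bound on the step size near a nonstationary point, and the verification of the descent test.

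## 2. Preliminaries

Gradients are row vectors, and $\|\cdot\|$ is the Euclidean norm. For a locally Lipschitz function $f:\mathbb R^m\to\mathbb R$, Clarke's generalized gradient $\partial f$ is nonempty and locally bounded. We use two basic facts about it [15, Theorems 2.5.1 and 2.3.10].

**(G1)** If $E$ is a null set containing all points where $f$ is not differentiable, then $\partial f(z)$ is the convex hull of all limits of $f'(z^k)$ with $z^k\to z$ and $z^k\notin E$.

**(G2)** If $H$ is continuously differentiable, then $\partial(f\circ H)(x)\subseteq\partial f(H(x))H'(x)$.

The C-subdifferential $\partial_C\Phi(x)$ is the set of matrices $V$ whose rows satisfy $V_i\in\partial\Phi_i(x)$. All $o(\cdot)$ and $O(\cdot)$ estimates below are uniform in the choice of generalized gradients.

**Definition 2.1.** *A square matrix $M$ has the $P_0$-property (P-property) if all its principal minors $\det M_{JJ}$ are nonnegative (positive). The empty minor equals $1$.*

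The definition in [1] asks instead that each $h\ne0$ have an index $i$ with $h_i\neq0$ and $h_i(Mh)_i\ge0$ (respectively $>0$). This implies Definition 2.1. Indeed, testing it on eigenvectors of $M_{JJ}$ extended by zeros shows that the real eigenvalues of $M_{JJ}$ are nonnegative (positive), and the other eigenvalues occur in conjugate pairs.

For $u,v\in\mathbb R^n$, the $i$-th row of $\operatorname{diag}(u)+\operatorname{diag}(v)M$ is $u_ie_i^T+v_iM_i$. Since the determinant is linear in each row,

$$\det\big(\operatorname{diag}(u)+\operatorname{diag}(v)M\big)=\sum_{J\subseteq\{1,\dots,n\}}w_J\det M_{JJ},\qquad w_J=\prod_{i\notin J}u_i\prod_{i\in J}v_i. \tag{4}$$

The weights satisfy $\sum_Jw_J=\prod_i(u_i+v_i)$.

## 3. Properties of the NCP-Function

Put $\kappa=(\tau_1-2)/2\in(-1,1)$ and $\mu=2-\sqrt{\tau_1}>0$. Then $N(a,b)=\sqrt{a^2+2\kappa ab+b^2}$ is the norm of an inner product $\langle\cdot,\cdot\rangle_\kappa$ on $\mathbb R^2$. Let $\psi(a,b)=a+b-N(a,b)$. For $z\ne0$ and $y\in\mathbb R^2$, the Cauchy–Schwarz inequality gives

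$$\psi'(z)y=y_1+y_2-\frac{\langle z,y\rangle_\kappa}{N(z)}\ \ge\ \psi(y), \tag{5}$$

with equality exactly when $y$ is a nonnegative multiple of $z$.

The function $\phi$ is locally Lipschitz. It equals $\psi$ where $\min(a,b)<0$ and $\psi+\tau_2ab$ where $\min(a,b)>0$. Hence it is smooth outside the closed null set $Z$.

**Proposition 3.1.** *The following statements hold for the function (2).*

(a) *The zero set of $\phi$ is $Z$, and*

$$|\phi(a,b)|\ge\max\{(1-\kappa)(-a)_+,\ (1-\kappa)(-b)_+,\ \tau_2a_+b_+\}. \tag{6}$$

(b) *For every $z=(a,b)$ and every $(u,v)\in\partial\phi(z)$,*

$$u\ge0,\qquad v\ge0,\qquad u+v\ge\mu,\qquad ua+vb=\phi(z)+\tau_2a_+b_+. \tag{7}$$

*If $z\notin Z$, then $u>0$.*

(c) *For each $z^*\in Z$ there is a constant $C$ such that*

$$|\phi(z)-g(z-z^*)|\le C\|z-z^*\|^2 \tag{8}$$

*for all $z$ near $z^*$ and all $g\in\partial\phi(z)$.*

**Proof:** (a) Substitution shows that $\phi=\psi=0$ on $Z$. If $a,b\ge0$, then $N(a,b)\le a+b$, so $\phi(a,b)\ge\tau_2ab$. If $\min(a,b)<0$, then (5) with $z=(0,1)$ and $z=(1,0)$ gives

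$$\phi(a,b)=\psi(a,b)\le(1-\kappa)\min(a,b).$$

This proves (6), whose right side is positive outside $Z$.

(b) Let $z\notin Z$, and take $y=(1,0)$, $(0,1)$, $(1,1)$ and $z$ in (5). We find that both entries of $\psi'(z)$ are positive, that their sum is at least $\psi(1,1)=\mu$, and that $\psi'(z)z=\psi(z)$ (Euler's identity). The penalty term adds $\tau_2(b,a)$ to the gradient if $a,b>0$, and adds nothing otherwise. This proves the claims outside $Z$. The relations (7) are preserved by limits and by convex combinations of $(u,v)$, so (G1) extends them to $Z$.

(c) If $z^*=0$, the left side of (8) equals $\tau_2a_+b_+$ by (7). If $z^*\neq0$, take an open ball $U$ about $z^*$ whose closure omits $0$. Both $\psi$ and $\psi+\tau_2ab$ vanish at $z^*$ and have bounded second derivatives on $U$. Taylor's formula centered at $z$ therefore gives (8) for $z\in U\setminus Z$, with $C$ independent of $z$. By (G1), the inequality holds throughout $U$. $\square$

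By part (a), the solutions of (1) are the zeros of $\Phi$. By (G2), every $V\in\partial_C\Phi(x)$ can be written as

$$V=\operatorname{diag}(u)+\operatorname{diag}(v)F'(x),\qquad (u_i,v_i)\in\partial\phi(x_i,F_i(x)). \tag{9}$$

Here $u$, $v$ and $V$ remain bounded when $x$ does.

**Proposition 3.2.** *The functions (3) have the following properties.*

(a) *$\Psi$ is continuously differentiable, and $\Psi'(x)=\Phi(x)^TV$ for every $V\in\partial_C\Phi(x)$.*

(b) *If $x^*$ solves (1), then for $x\to x^*$ and $V\in\partial_C\Phi(x)$,*

$$\Phi(x)-V(x-x^*)=o(\|x-x^*\|).$$

*If $F'$ is locally Lipschitz, this remainder is $O(\|x-x^*\|^2)$.*

**Proof:** (a) On the open set where $\Phi_i\ne0$, the function $\frac12\Phi_i^2$ is continuously differentiable with derivative $\Phi_i(x)V_i$. At a zero $y$ of $\Phi_i$, Lipschitz continuity gives $\Phi_i(x)^2=O(\|x-y\|^2)$, so the derivative is $0$ and the same formula holds. The derivative is continuous at $y$ because $V_i$ is locally bounded. Now sum over $i$.

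(b) Put $z=(x_i,F_i(x))$, $z^*=(x_i^*,F_i(x^*))$ and $g=(u_i,v_i)$. By (9), the $i$-th component of the remainder is

$$\big[\phi(z)-g(z-z^*)\big]+v_i\big[F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)\big].$$

The first bracket is $O(\|x-x^*\|^2)$ by (8). The second is $o(\|x-x^*\|)$ because $F'$ is continuous, and it is $O(\|x-x^*\|^2)$ if $F'$ is locally Lipschitz. $\square$

## 4. Semismooth Newton Method

We now state the method of [1] and analyze it.

**Algorithm 4.1.**

**Step 0.** Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $p>2$, $\rho>0$, $\varepsilon\ge0$ and $x^0\in\mathbb R^n$. Put $k=0$.

**Step 1.** Stop if $\|\Psi'(x^k)\|\le\varepsilon$.

**Step 2.** Take any $V^k\in\partial_C\Phi(x^k)$ and a solution $d^k$ of $V^kd=-\Phi(x^k)$. Use $d^k=-\Psi'(x^k)^T$ instead if there is no solution, or if the chosen one violates

$$\Psi'(x^k)d^k\le-\rho\|d^k\|^p. \tag{10}$$

**Step 3.** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

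$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\Psi'(x^k)d^k. \tag{11}$$

**Step 4.** Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

By Proposition 3.2(a), every solution of $Vd=-\Phi(x)$ with $V\in\partial_C\Phi(x)$ satisfies

$$\Psi'(x)d=-\|\Phi(x)\|^2=-2\Psi(x). \tag{12}$$

Since $\Psi'(x)\ne0$ implies $\Psi(x)>0$, both choices in Step 2 give $\Psi'(x^k)d^k<0$. Hence $t_k$ exists and $\Psi(x^k)$ decreases.

**Definition 4.1.** *Let $x^*$ solve (1). Put $M=F'(x^*)$ and*

$$A=\{i\mid x_i^*>0\},\qquad B=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \Gamma=\{i\mid F_i(x^*)>0\}.$$

*The solution $x^*$ is R-regular if $M_{AA}$ is nonsingular and $S=M_{BB}-M_{BA}M_{AA}^{-1}M_{AB}$ has the P-property.*

**Theorem 4.1.** *If $x^*$ is an R-regular solution, there is a constant $C$ such that, for all $x$ near $x^*$, every $V\in\partial_C\Phi(x)$ is nonsingular and $\|V^{-1}\|\le C$.*

**Proof:** Let $\mathcal J$ be the family of sets $J=A\cup L$ with $L\subseteq B$. For these sets, Schur's formula gives $\det M_{JJ}=\det M_{AA}\det S_{LL}$. So there are $s\in\{-1,1\}$ and $m>0$ with $s\det M_{JJ}\ge m$ for all $J\in\mathcal J$.

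Write $V$ as in (9) and let $x\to x^*$. By (7), the weights $w_J$ in (4) are nonnegative with sum at least $\mu^n$, and

$$u_ix_i+v_iF_i(x)=\Phi_i(x)+\tau_2(x_i)_+(F_i(x))_+\to0.$$

As $u$ and $v$ are bounded, $u_i\to0$ for $i\in A$ and $v_i\to0$ for $i\in\Gamma$. A set $J\notin\mathcal J$ omits an index of $A$ or contains an index of $\Gamma$, so its weight tends to $0$. Since $F'(x)\to M$, formula (4) yields

$$s\det V=\sum_{J\in\mathcal J}w_J\,s\det M_{JJ}+o(1)\ge m\mu^n+o(1).$$

The entries of $V$ are bounded, so Cramer's rule bounds $V^{-1}$. $\square$

The growth condition used in [1] is the following.

**Condition 4.1.** *Whenever $\|y^k\|\to\infty$ while the vectors $(-y^k)_+$ and $(-F(y^k))_+$ remain bounded, one has $\max_i\,(y_i^k)_+(F_i(y^k))_+\to\infty$.*

**Theorem 4.2.** *Under Condition 4.1, every level set $\{x\mid\Psi(x)\le c\}$ is bounded.*

**Proof:** By (6), the quantities $(-x_i)_+$, $(-F_i(x))_+$ and $(x_i)_+(F_i(x))_+$ are bounded on this set. By Condition 4.1, it contains no sequence whose norms tend to infinity. $\square$

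**Theorem 4.3.** *If $\Psi'(x^*)=0$ and $F'(x^*)$ has the $P_0$-property, then $x^*$ solves (1).*

**Proof:** Take $V\in\partial_C\Phi(x^*)$ in the form (9). For each $i$ with $\Phi_i(x^*)=0$, replace $(u_i,v_i)$ by $(1,0)$. The resulting matrix $W$ still satisfies $\Phi(x^*)^TW=\Psi'(x^*)=0$. By Proposition 3.1(b), we now have $u_i>0$ and $v_i\ge0$ for all $i$. Every term of (4) is therefore nonnegative, and $\det W\ge w_\emptyset=\prod_iu_i>0$. Hence $\Phi(x^*)=0$. $\square$

We can now prove the main theorem.

**Theorem 4.4** ([1, Theorem 4.4])**.** *Let $F$ be continuously differentiable, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 4.1.*

(a) *Every accumulation point of $\{x^k\}$ is stationary for $\Psi$. Under Condition 4.1, there is at least one accumulation point.*

(b) *An accumulation point at which $F'$ has the $P_0$-property solves (1).*

(c) *If an accumulation point $x^*$ is an R-regular solution, then the whole sequence converges to $x^*$ Q-superlinearly. If, in addition, $F'$ is locally Lipschitz, the convergence is Q-quadratic.*

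**Proof:** (a) Suppose $\Psi'(x^*)\ne0$, and let $U$ be a closed ball about $x^*$ on which $\Psi'$ does not vanish. On $U$, both $\Psi$ and $\|\Psi'\|$ lie between positive constants. An accepted Newton direction satisfies (12), and hence $\rho\|d^k\|^p\le2\Psi(x^k)$ by (10). So there are $c,C>0$ such that, for either choice in Step 2,

$$\Psi'(x^k)d^k\le-c\quad\text{and}\quad\|d^k\|\le C\qquad\text{whenever }x^k\in U.$$

Since $\Psi'$ is uniformly continuous on bounded sets, we can fix $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x+td)-\Psi(x)-t\Psi'(x)d\le(1-\sigma)ct\qquad\text{for all }x\in U,\ \|d\|\le C.$$

Whenever $x^k\in U$, this $t$ satisfies (11), so $t_k\ge t$ and $\Psi(x^{k+1})\le\Psi(x^k)-\sigma ct$. As $\Psi(x^k)$ is nonnegative and decreasing, only finitely many iterates lie in $U$. Thus $x^*$ is not an accumulation point.

Under Condition 4.1 the sequence is bounded by Theorem 4.2, so it has an accumulation point.

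(b) This follows from (a) and Theorem 4.3.

(c) For $x\neq x^*$ near $x^*$ and $V\in\partial_C\Phi(x)$, let $d=-V^{-1}\Phi(x)$. Theorem 4.1 and Proposition 3.2(b) give

$$\|x+d-x^*\|\le C\|\Phi(x)-V(x-x^*)\|=o(\|x-x^*\|). \tag{13}$$

Near $x^*$ it follows that $\|x-x^*\|\le2\|d\|\le2C\|\Phi(x)\|$. Since $\Phi$ is locally Lipschitz and $\Phi(x^*)=0$, (13) then gives $\|\Phi(x+d)\|=o(\|\Phi(x)\|)$. Because $p>2$ and $\sigma<\frac12$, there is a ball $U$ about $x^*$ on which

$$\rho\|d\|^p\le\|\Phi(x)\|^2,\qquad \Psi(x+d)\le(1-2\sigma)\Psi(x),\qquad \|x+d-x^*\|\le\tfrac12\|x-x^*\|.$$

By (12), the first inequality is the test (10), and the second is (11) with $t=1$. So the algorithm takes the full Newton step from every iterate in $U$. By the third inequality, this step stays in $U$ and at least halves the distance to $x^*$.

Some iterate lies in $U$, since $x^*$ is an accumulation point. Hence $x^k\to x^*$, and (13) is the Q-superlinear rate. If $F'$ is locally Lipschitz, Proposition 3.2(b) improves the bound in (13) to $O(\|x-x^*\|^2)$. $\square$

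**Remark 4.1.** In part (c) of [1, Theorem 4.4], $x^*$ is implicitly the accumulation point introduced in part (b). This reading is necessary: for $n=1$ and $F(x)=1-x$, both $0$ and $1$ are R-regular solutions, and no sequence converges to both.

## 5. Application to Frictionless Contact Problem

The discretized contact problem in [1, Section 5] is NCP$(F)$ with

$$F(x)=h-TK^{-1}f+Mx,\qquad M=TK^{-1}T^T.$$

Here $-x$ is the contact pressure, $K$ the stiffness matrix, $T$ the constraint matrix, $f$ the load and $h$ the initial gap.

Assume that $K$ is symmetric positive definite and that $T$ has full row rank. Then $M$, its principal submatrices and their Schur complements are positive definite. Hence $M$ has the P-property and every solution is R-regular. Condition 4.1 also holds, because $x^TF(x)\to\infty$ as $\|x\|\to\infty$ and

$$x_iF_i(x)\le(x_i)_+(F_i(x))_++(-x_i)_+(-F_i(x))_+.$$

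By Theorems 4.3 and 4.4, from any starting point, Algorithm 4.1 with $\varepsilon=0$ either stops at a solution or converges to one Q-quadratically.

## 6. Conclusions

We have proved the convergence theorem of Li and Wang for all $\tau_1\in(0,4)$ and $\tau_2>0$, and for arbitrary choices from the C-subdifferential. Inequality (5) and Taylor's formula supply the analytic properties of the NCP-function, and expansion (4) supplies both nonsingularity arguments. From nonsmooth analysis, only the basic facts recalled in Section 2 are needed.
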